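# The Multi-Band Robust Knapsack Problem – Approximation with a Growing Number of Bands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-band robust knapsack problem with $n$ items, capacity $B$ and a number $K$ of bands that may grow with $n$. The known exact reductions lead to $n^{\Omega(K)}$ ordinary knapsack problems. We show that $(2K/\varepsilon)^{O(K)}n^{O(1/\varepsilon)}\log(B+2)$ such problems suffice to obtain a $1-\varepsilon$ fraction of the optimal profit, with no violation of the capacity. The reduction is valid under arbitrary downward-closed side constraints and for nonnegative submodular objectives. For $K=O(\log n/\log\log n)$, it yields polynomial-time approximation schemes for knapsack, matching and matroid intersection under a multi-band constraint.

We prove unconditionally that this range of $K$ is best possible for black-box reductions to approximate nominal solvers, and that the exponent of $n$ has to be of order $1/\varepsilon$ in this model. Finally, unless 3SAT with $m$ clauses can be solved in time $2^{O(m^{1-\zeta})}$ for some $\zeta>0$, the knapsack problem itself has no polynomial-time constant-factor approximation with $(\log n)^{1+\gamma}$ bands, for any fixed $\gamma>0$.

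*Keywords:* multi-band robustness, knapsack problem, approximation scheme, oracle complexity

## 1. Introduction

In the knapsack problem (KP), we look for a most profitable subset of $n$ items whose total weight is at most $B$. In the Γ-robust version of Bertsimas and Sim [4], the subset has to fit even if up to Γ weights rise above their nominal values. This model is tractable because fixing a single dual variable turns the robust constraint into an ordinary one, and only $n+1$ values of this variable have to be tried. Monaci et al. [17] give a direct dynamic program.

The multi-band robust knapsack problem (RKP) describes the uncertainty in more detail. Each item has $K$ deviation values, and at most $\Gamma_k$ items may deviate in band $k$. The concept goes back to the histogram models of Bienstock [5] and was developed by Büsing and D'Andreagiovanni [6, 7]. There is now one dual variable per band. Claßen, Koster and Schmeink [11] show that $O(K!\,n^K)$ dual vectors suffice and solve the problem in time $O(K!\,n^{K+1}B)$. Thus, each additional band costs a factor of $n$, and this remains so if the resulting KPs are only approximated. To our knowledge, no polynomial-time constant-factor approximation has been given for general deviation values and any unbounded number of bands.

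Related results exist when each item is described by a single number. For minimizing an ordered norm, Chakrabarty and Swamy [8] guess a vector of thresholds approximately, and Chen et al. [9] obtain a general reduction to linear objectives in this way. Applied to a constraint, such rounding exceeds the capacity. Alemán Espinosa, Ibrahimpur and Swamy [1] emphasize this obstacle and give a polynomial-time approximation scheme (PTAS) for a knapsack whose load is a monotone symmetric norm of the selected sizes. This covers the multi-band RKP if the vectors of nominal weight and deviations of all items are proportional. Their algorithm takes the smallest items of each profit class, whereas general multi-band items cannot be ordered by size.

In this paper, we ask how many bands one can afford if a little profit may be lost but robustness has to be kept exactly. Our results are the following.

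1. There is a computable set of $(2K/\varepsilon)^{O(K)}n^{O(1/\varepsilon)}\log(B+2)$ dual vectors such that every feasible solution, after losing at most an $\varepsilon$ fraction of its profit, satisfies one of the corresponding ordinary constraints (Theorem 3.4). The set depends only on the robust constraint and on $\varepsilon$.
2. For $K=O(\log n/\log\log n)$, approximation guarantees for downward-closed problems with linear or submodular objectives therefore carry over from ordinary to multi-band constraints, up to a factor $1-\varepsilon$. In particular, the multi-band RKP has a PTAS in this range (Section 4).
3. No black-box reduction to an approximate nominal solver achieves a constant ratio with polynomially many calls for a larger order of $K$. The exponent $O(1/\varepsilon)$ is optimal in this model as well. These bounds need no complexity assumption (Section 5).
4. Under the satisfiability hypothesis of Stearns and Hunt [20], no polynomial or pseudo-polynomial algorithm achieves a constant ratio for the multi-band RKP with $(\log n)^{1+\gamma}$ bands (Theorem 6.1).

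The first result rests on an alternative. At a given precision, either some dual variable can be lowered by removing items of small profit, or every dual variable is held in place. In the first case, the freed capacity pays for rounding all dual variables. In the second case, each dual variable is close to a known lower bound or to the deviation values of a substantial share of the solution. A prediction argument shows that only few vectors have the latter property.

Section 2 fixes the notation. We construct the set of dual vectors in Section 3 and derive the algorithms in Section 4. Sections 5 and 6 contain the lower bounds, and Section 7 lists open questions.

## 2. Dual Formulation of the Multi-Band RKP

Let $N=\{1,\dots,n\}$ with $n\ge2$. Item $i$ has a profit $p_i\ge0$, a nominal weight $\bar a_i$ and deviation values $\hat a_i^1<\dots<\hat a_i^K$. The weights, the deviations and the capacity $B$ are nonnegative integers, and $\Gamma_1,\dots,\Gamma_K$ are positive integers. We write $p(S)=\sum_{i\in S}p_i$ and $t^+=\max\{t,0\}$. The symbol $\log$ denotes the binary logarithm.

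For $S\subseteq N$, let $\mathrm{DEV}(S)$ be the largest total deviation obtained by assigning each item of $S$ to at most one band and at most $\Gamma_k$ items to band $k$. We call $S$ *feasible* if

$$\bar a(S)+\mathrm{DEV}(S)\le B. \tag{1}$$

We refer to (1) as a *$K$-band constraint*. Subsets of feasible sets are feasible. The $K$-band RKP asks for a feasible set of maximum profit.

The assignment problem has a totally unimodular matrix. Hence, as in [6, 11],

$$\mathrm{DEV}(S)=\min\Big\{\sum_{k=1}^K\Gamma_k\pi_k+\sum_{i\in S}\rho_i\ \Big|\ \pi_k+\rho_i\ge\hat a_i^k\ \ \forall i\in S,\ \forall k,\quad \pi,\rho\ge0\Big\}, \tag{2}$$

and the minimum is attained at an integral vertex. Every optimal solution satisfies $\rho_i=\max_k(\hat a_i^k-\pi_k)^+$. For $\pi\in\mathbb R^K_{\ge0}$, we define

$$w_i(\pi):=\bar a_i+\max_k(\hat a_i^k-\pi_k)^+,\qquad \operatorname{slack}(S,\pi):=B-\sum_{k=1}^K\Gamma_k\pi_k-\sum_{i\in S}w_i(\pi).$$

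Then $S$ is feasible if and only if $\operatorname{slack}(S,\pi)\ge0$ for some $\pi\ge0$. For fixed $\pi$, this inequality is an ordinary knapsack constraint.

**Definition 2.1.** A finite set $\Pi\subseteq\mathbb Q^K_{\ge0}$ is an *$\varepsilon$-cover* of (1) if, for every feasible set $S$ and every $p\in\mathbb R^S_{\ge0}$, there are $S'\subseteq S$ and $\pi\in\Pi$ with

$$p(S')\ge(1-\varepsilon)p(S)\qquad\text{and}\qquad\operatorname{slack}(S',\pi)\ge0.$$

## 3. A Small Set of Dual Vectors

Let $\varepsilon\in(0,1)$ and $h:=\lceil2/\varepsilon\rceil$. For the analysis, we fix a feasible set $S$, profits with $p(S)=1$, and an optimal integral vertex $(\pi^\star,\rho)$ of (2). We split $S$ into *heavy* and *light* items:

$$H:=\{i\in S\mid p_i>1/h\},\qquad L:=S\setminus H,\qquad W:=\sum_{i\in L}w_i(\pi^\star).$$

Note that $|H|<h$ and that $W$ is an integer with $\sum_{i\in L}\rho_i\le W\le B$.

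### 3.1. The Heavy Items

We cannot afford to remove heavy items, so we first estimate their dual variables.

**Lemma 3.1.** *Without knowing $S$ and $p$, one can list at most $\big((K+1)(n+1)^2\big)^h$ pairs, each consisting of a set of items and an integer vector indexed by this set, such that one of them is $(H,r)$ with*

$$0\le\rho_i-r_i\le W\qquad\forall i\in H. \tag{3}$$

*Proof.* Consider the bipartite graph on $S$ and the bands in which $i$ and $k$ are adjacent if $\pi_k^\star+\rho_i=\hat a_i^k$. Every component contains a node whose variable is zero. Otherwise, we could add a small number of either sign to the band variables of the component and subtract it from its item variables, which is impossible at a vertex.

Call a node *terminal* if its variable is zero or if it is a light item. Let every other node point to a neighbor that is closer to the set of terminals. We set $r_j:=0$ for $j\in L$ and define $r_i$ for $i\in H$ in the order of increasing distance:

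- If $i$ is terminal, then $\rho_i=0$, and we set $r_i:=0$.
- If $i$ points to a terminal band $k$, then $\rho_i=\hat a_i^k$, and we set $r_i:=\hat a_i^k$.
- If $i$ points to a band $k$ which points to an item $j$, then $\rho_i=\hat a_i^k-\hat a_j^k+\rho_j$, and we set $r_i:=\hat a_i^k-\hat a_j^k+r_j$.

By induction, $\rho_i-r_i$ is zero or equals $\rho_j$ for some $j\in L$. This proves (3).

The pair $(H,r)$ is determined by fewer than $h$ records, each consisting of a heavy item, possibly a band, and possibly a second item. We enumerate all such collections of records and discard those for which the recursion is not well defined. □

### 3.2. Choosing the Precision

A *scale* is a number $D\in\{1,2,4,\dots\}$. For a band $k$, we define

$$\ell_k(D):=\max\Big(\{0\}\cup\Big\{\hat a_i^k-r_i-\frac{D}{4h}\ \Big|\ i\in H\Big\}\Big),\qquad C_k(D):=\Big\{i\in L\ \Big|\ |\hat a_i^k-\pi_k^\star|\le\frac{D}{\Gamma_k}\Big\}.$$

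The number $\ell_k(D)$ can be computed from $(H,r)$ and $D$. Since $\pi_k^\star\ge\hat a_i^k-\rho_i$, inequality (3) gives

$$\ell_k(D)\le\pi_k^\star\qquad\text{whenever }D\ge4hW. \tag{4}$$

We say that band $k$ is *pinned* at scale $D$ if

$$\pi_k^\star<\ell_k(D)+\frac{D}{\Gamma_k}\qquad\text{or}\qquad p(C_k(D))>\frac1h. \tag{5}$$

As $\Gamma_k\pi_k^\star\le B$, all bands are pinned at every scale larger than $B$. From now on, let $D$ be the **smallest** scale with $D\ge4hW$ at which all bands are pinned. Then $D\le8h(B+1)$. The minimality of $D$ provides the capacity needed for rounding.

**Lemma 3.2.** *There are $S'\subseteq S$ and $\pi\ge0$ with $p(S')\ge1-2/h$ and $\operatorname{slack}(S',\pi)\ge0$ such that, for every band $k$,*

$$\frac{\Gamma_k\pi_k}{D}\in\frac{1}{8h^2K}\,\mathbb Z\qquad\text{and}\qquad|\pi_k-\pi_k^\star|\le\frac{D}{\Gamma_k}. \tag{6}$$

*Proof.* If $D=1$, we take $S'=S$ and the integral vector $\pi=\pi^\star$.

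Now let $D\ge2$ and $E:=D/2$. It suffices to find $S'\subseteq S$ with $p(S')\ge1-2/h$ and $\pi'\ge0$ such that

$$\operatorname{slack}(S',\pi')\ge\frac{D}{8h^2}\qquad\text{and}\qquad|\pi'_k-\pi_k^\star|\le\frac{E}{\Gamma_k}\quad\forall k. \tag{7}$$

Indeed, round every $\pi'_k$ up to a multiple of $D/(8h^2K\Gamma_k)$. No weight $w_i$ increases, the sum $\sum_k\Gamma_k\pi'_k$ grows by at most $D/(8h^2)$, and (6) holds. By the minimality of $D$, one of the following two cases occurs.

*Case 1: $E<4hW$.* Then $W>D/(8h)$. We keep $\pi':=\pi^\star$ and remove light items of positive weight in non-decreasing order of $p_i/w_i(\pi^\star)$ until the removed weight reaches $W/h$.

The removed items other than the last one weigh less than $W/h$. Since they have the smallest ratios, their profit is at most $p(L)/h\le1/h$. The last item is light, so the total loss is at most $2/h$. The slack is at least $W/h>D/(8h^2)$.

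*Case 2: $E\ge4hW$, and some band $k$ is not pinned at scale $E$.* We set $S':=S\setminus C_k(E)$, which loses a profit of at most $1/h$. We obtain $\pi'$ from $\pi^\star$ by lowering the $k$-th entry by $E/\Gamma_k$. Then $\pi'_k\ge\ell_k(E)\ge0$, and the term $\Gamma_k\pi_k$ decreases by $E$. The new weights are

$$w_i(\pi')=\bar a_i+\max\{\rho_i,\ \hat a_i^k-\pi'_k\}.$$

For $i\in H$, the definition of $\ell_k(E)$ and (3) give

$$\hat a_i^k-\pi'_k\le r_i+\frac{E}{4h}\le\rho_i+\frac{E}{4h}.$$

Hence, the total weight of the heavy items grows by at most $E/4$.

For $i\in L\setminus C_k(E)$, there are two possibilities. If $\hat a_i^k<\pi'_k$, the weight does not change. Otherwise, $\rho_i\ge\hat a_i^k-\pi_k^\star>E/\Gamma_k$, and the weight grows by at most $E/\Gamma_k<\rho_i$. Hence, the total weight of these items grows by at most $W\le E/4$.

Altogether, $\operatorname{slack}(S',\pi')\ge E/2=D/4$, which implies (7). □

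### 3.3. Counting Popular Words

It remains to locate every $\pi_k^\star$ up to $O(D/\Gamma_k)$. By (5), one item per band would be enough, but this again leads to $n^K$ choices. We can do better because the shares in (5) refer to the same profit vector for all bands.

Let $y^1,\dots,y^m\in\mathbb Z^K$ be words and let $g$ be a positive integer. We call $z\in\mathbb Z^K$ *$g$-popular* if there is a probability distribution $\mu$ on $\{1,\dots,m\}$, which may depend on $z$, with

$$\mu(\{i\mid y^i_k=z_k\})\ge1/g\qquad\forall k.$$

The next lemma is related to Shearer's inequality [10] and to the fractional cover bound for joins [2]. Its proof uses the update rule and the potential argument of the Soft-Bayes predictor of Orseau, Lattimore and Legg [18].

**Lemma 3.3.** *A list of at most $(3g)^Km^g$ words containing all $g$-popular words can be computed in time $(2g)^{O(K)}m^g$ times a polynomial in the input length.*

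*Proof.* We build a tree of prefixes. Every node carries positive weights $\omega_1,\dots,\omega_m$ and a *mass*. At the root, all weights and the mass are $1$.

A node at depth $k-1$ has one child for every symbol $a\in\{y^1_k,\dots,y^m_k\}$. Let

$$P:=\frac{\sum_{i:\,y_k^i=a}\omega_i}{\sum_i\omega_i}.$$

In this child, the mass is multiplied by $P$. The weights of the words with $y^i_k=a$ are multiplied by $1+1/(gP)$, and the other weights stay the same. Thus, the masses at each depth sum to $1$, and every step multiplies the total weight by exactly $1+1/g$.

Let $z$ be $g$-popular with distribution $\mu$. It is a leaf of the tree. Denote by $P_1,\dots,P_K$ the values of $P$ along its path. No final weight exceeds the final total weight $m(1+1/g)^K$, so

$$\sum_{k:\,y^i_k=z_k}\ln\Big(1+\frac1{gP_k}\Big)\le\ln m+\frac Kg\qquad\forall i.$$

All summands are positive. Averaging over $i$ with respect to $\mu$ therefore yields

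$$\frac1g\sum_{k=1}^K\ln\Big(1+\frac1{gP_k}\Big)\le\ln m+\frac Kg.$$

Consequently, $\prod_k(gP_k)^{-1}\le m^ge^K$, and the mass $\prod_kP_k$ of $z$ is at least $(3g)^{-K}m^{-g}$.

Masses do not increase along a path. We may thus discard every node whose mass is below this bound. At most $(3g)^Km^g$ nodes remain at each depth, and each has at most $m$ children.

For exact arithmetic, we keep the weights integral by multiplying all of them by $g\sum_{i:\,y^i_k=a}\omega_i$ in each step. A total weight $T$ then becomes at most $(g+1)T^2$. Hence, all weights and masses have $O(2^K\log(2gm))$ bits. □

### 3.4. Construction of the Cover

**Theorem 3.4.** *For every $\varepsilon\in(0,1)$, every $K$-band constraint has an $\varepsilon$-cover of size*

$$(2K/\varepsilon)^{O(K)}\,n^{O(1/\varepsilon)}\log(B+2).$$

*It can be computed deterministically in time $(2K/\varepsilon)^{O(K)}n^{O(1/\varepsilon)}$ times a polynomial in the input length.*

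*Proof.* If $K>n$, we take one optimal vector $\pi$ of (2) for each of the $2^n<2^K$ subsets of $N$. So let $K\le n$. We start with $\Pi:=\{0\}$, which takes care of the case $p(S)=0$. For every pair $(H,r)$ from Lemma 3.1 and every scale $D\le8h(B+1)$, we perform three steps.

1. Form the $n+1$ words given by $y^0_k:=\lfloor\Gamma_k\ell_k(D)/D\rfloor$ and $y^i_k:=\lfloor\Gamma_k\hat a_i^k/D\rfloor$ for $i\in N$.
2. Compute the list of Lemma 3.3 with $g=6h$.
3. For every word $z$ in this list, add to $\Pi$ all $\pi\ge0$ for which each $\Gamma_k\pi_k/D$ is a multiple of $1/(8h^2K)$ in $[z_k-2,\,z_k+3]$.

This gives

$$|\Pi|\le1+(n+1)^{3h}\cdot\log\big(16h(B+1)\big)\cdot(18h)^K(n+1)^{6h}\cdot(40h^2K+1)^K,$$

and the bounds on size and time follow.

To see that $\Pi$ is an $\varepsilon$-cover, take a feasible set $S$ with $p(S)=1$. Consider the iteration with the pair satisfying (3) and the scale chosen in Section 3.2. Let $z_k^\star:=\lfloor\Gamma_k\pi_k^\star/D\rfloor$. Define a distribution $\mu$ by $\mu(0):=1/2$ and $\mu(i):=p_i/2$ for $i\in S$.

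Every band $k$ is pinned. If the first condition of (5) holds, then (4) gives $|y_k^0-z_k^\star|\le1$. If the second one holds, then the items of $C_k(D)$ have probability more than $1/(2h)$, and each of them satisfies $|y_k^i-z_k^\star|\le1$. In both cases, some symbol $z_k\in\{z_k^\star-1,z_k^\star,z_k^\star+1\}$ occurs in position $k$ with probability at least $1/(6h)$.

The resulting word $z$ is $6h$-popular and is listed in Step 2. We have $\Gamma_k\pi_k^\star/D\in[z_k-1,z_k+2]$ for all $k$. By (6), the vector $\pi$ of Lemma 3.2 is therefore added in Step 3. Its set $S'$ has nonnegative slack and profit at least $1-2/h\ge1-\varepsilon$. □

## 4. Approximation Algorithms

The cover is independent of the profits, and a solution is changed only by removing items. For this reason, Theorem 3.4 is not restricted to the knapsack problem.

Let $X\subseteq2^N$ be nonempty and downward closed, and let $f:2^N\to\mathbb R_{\ge0}$ be submodular. This includes linear profits. We consider

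$$\max\{f(S)\mid S\in X,\ S\text{ satisfies }d\text{ given }K\text{-band constraints}\}. \tag{8}$$

A *nominal problem* arises by replacing these constraints with $d$ ordinary knapsack constraints.

**Theorem 4.1.** *Let $d$ be fixed and let $B$ be the largest capacity. Given an $\alpha$-approximation algorithm for the nominal problems, one can find a feasible solution of (8) of value at least $(1-\varepsilon)\alpha$ times the optimum with*

$$(2K/\varepsilon)^{O(K)}n^{O(1/\varepsilon)}\log^d(B+2)$$

*calls to this algorithm. For fixed $\varepsilon$ and $K=O(\log n/\log\log n)$, the reduction runs in polynomial time.*

*Proof.* We compute an $(\varepsilon/d)$-cover of each constraint. For every choice of one vector from each cover, we call the algorithm with the $d$ constraints $\operatorname{slack}(S,\pi)\ge0$, skipping choices with a negative capacity. Every answer is feasible for (8), and we return the best one.

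Let $S=\{i_1,\dots,i_s\}$ be optimal and set

$$p_{i_j}:=f(\{i_1,\dots,i_j\})-f(\{i_1,\dots,i_{j-1}\}).$$

Submodularity gives $p_i\ge f(S)-f(S\setminus\{i\})$, which is nonnegative since $S\setminus\{i\}$ is feasible for (8). It also gives $f(S')\ge f(\emptyset)+p(S')$ for all $S'\subseteq S$, with equality for $S'=S$.

We apply Definition 2.1 to the $d$ constraints one after the other. This yields a set $S'\subseteq S$ which is feasible for one of our nominal problems and satisfies $p(S')\ge(1-\varepsilon/d)^dp(S)$. Thus, $f(S')\ge(1-\varepsilon)f(S)$. The last claim holds because $K\log K=O(\log n)$ in the stated range. □

**Corollary 4.2.** *The $K$-band RKP can be approximated within $1-\varepsilon$ in time $(2K/\varepsilon)^{O(K)}n^{O(1/\varepsilon)}$ times a polynomial in the input length. For $K=O(\log n/\log\log n)$, the following hold.*

- *(a) The $K$-band RKP has a PTAS, also with any fixed number of $K$-band constraints.*
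- *(b) Finding a most profitable matching, or a most profitable common independent set of two matroids, under one $K$-band constraint has a PTAS.*
- *(c) For every fixed $\varepsilon>0$, a nonnegative monotone submodular function can be maximized under one $K$-band constraint within $1-1/e-\varepsilon$ in polynomial time.*

*Proof.* We apply Theorem 4.1 to known algorithms. The KP has a fully polynomial approximation scheme [14], and its version with a fixed number of constraints has a PTAS [13]. Matching and matroid intersection with one knapsack constraint have a PTAS [3]. Monotone submodular maximization with one knapsack constraint has a $(1-1/e)$-approximation [21]. □

## 5. Lower Bounds for Black-Box Reductions

We now show that neither of the two main factors in Theorem 3.4 can be avoided. This remains true if the nominal problems are chosen adaptively and need not come from dual vectors.

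### 5.1. The Model

Fix $\delta\in(0,1)$. A *reduction* knows the profits and one $K$-band constraint, but it has access to the downward-closed family $X$ only through queries. A query consists of arbitrary nonnegative profits $p$, nonnegative weights $w$ and a capacity $c\ge0$. The answer is a set $T\in X$ with $w(T)\le c$ whose profit $p(T)$ is at least $1-\delta$ times the maximum over all such sets.

The reduction may be randomized and has unlimited computing time. It has *ratio* $\alpha$ if, for every $X$ and all valid answers, it returns with probability at least $2/3$ a feasible member of $X$ with at least $\alpha$ times the optimal profit. An $\varepsilon$-cover $\Pi$ gives the ratio $(1-\delta)(1-\varepsilon)$ with at most $|\Pi|$ queries. Hence, the bounds below also apply to the size of covers.

All our hard instances are described by points $b_i=(b_i^1,\dots,b_i^K)$.

**Lemma 5.1.** *Let $b_1,\dots,b_n\in\mathbb Z^K_{\ge0}$ and $A\in\mathbb Z_{\ge0}$. There is a $K$-band constraint with $\Gamma_1=\dots=\Gamma_K=1$ and the following properties.*

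- *(a) A set $F$ with $|F|\ge K$ is feasible if and only if $\sum_kb^k_{i_k}\le A$ for all distinct $i_1,\dots,i_K\in F$.*
- *(b) If $y\in\mathbb Z^K_{\ge0}$ and $\sum_ky_k\le A$, then $\{i\mid b_i\le y\}$ is feasible.*
- *(c) For every feasible set $F$, there is a vector $y$ as in (b) with $b_i\le y$ for all but at most $K$ items of $F$.*

*Proof.* With $\Lambda:=1+\max_{i,k}b_i^k$, we set

$$\bar a_i:=0,\qquad\hat a_i^k:=b_i^k+k\Lambda,\qquad B:=A+\Lambda K(K+1)/2.$$

The deviations are positive and strictly increasing in $k$. If $|F|\ge K$, a worst-case assignment therefore fills all bands, which gives (a). For (b), use $\pi_k=y_k+k\Lambda$.

In (c), we take $y=0$ if $|F|<K$. Otherwise, let $i_1,\dots,i_K$ maximize the sum in (a) and set $y_k:=b_{i_k}^k$. A further item $i\in F$ with $b_i^k>y_k$ could replace $i_k$ and increase the sum. □

In the rest of this section, the robust problem has unit profits, and $p$ denotes the profits of a query. Let $S_v$, $v\in V$, be feasible sets of size $s$. Let $X_0$ be a nonempty downward-closed family whose feasible members all have fewer than $\alpha s$ items. Consider a query $(p,w,c)$ with optimal value $Z$ over $X_0$. We say that it *exposes* $v$ if some $T\subseteq S_v$ satisfies

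$$w(T)\le c\qquad\text{and}\qquad(1-\delta)p(T)>Z. \tag{9}$$

**Lemma 5.2.** *If every query exposes at most $R$ elements of $V$, then a reduction with ratio $\alpha$ needs at least $|V|/(3R)$ queries.*

*Proof.* Run the reduction on $X_0$ with a fixed optimal answer to every query. Unless a query exposes $v$, its answer is also valid for $X_v:=X_0\cup2^{S_v}$, and we use it there as well. With the same random bits, the runs on $X_0$ and $X_v$ then coincide until $v$ is exposed.

A successful run on $X_0$ returns fewer than $\alpha s$ items, whereas a successful run on $X_v$ returns at least $\alpha s$ items. Hence, the run on $X_0$ exposes $v$ with probability at least $1/3$. Summing over $v$ proves the claim. □

### 5.2. The Number of Bands

**Theorem 5.3.** *Fix $\alpha,\delta\in(0,1)$. For every sufficiently large $K$, there is a $K$-band constraint with at most $3^K$ items and $B=O(K^3)$ on which every reduction with ratio $\alpha$ needs at least $K^{K/7}$ queries.*

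*Proof.* We first construct the sets $S_v$, then show that they are far apart, and finally bound the number of exposed elements.

*The instance.* Choose a prime $q$ with $K^{1/3}/2\le q\le K^{1/3}$. For large $K$, we have $q^4\ge K$, so there are pairwise linearly independent vectors $u_1,\dots,u_K\in\mathbb F_q^5$. Let $\tau_k(\xi)\in\{0,\dots,q-1\}$ represent $u_k^\top\xi$. For a uniformly random $\xi\in\mathbb F_q^5$, these $K$ values are uniform and pairwise independent.

There is one item for every pair $(\xi,\sigma)\in\mathbb F_q^5\times\{0,1\}^K$. Its point is $\tau(\xi)+q\sigma$. The number of items is $q^52^K\le3^K$.

Let $A$ be the most frequent coordinate sum in $\{q,\dots,2q-1\}^K$. At least $q^K/(Kq)$ vectors have this sum. Among them, we greedily choose a set $V$ with pairwise Hamming distances larger than $K/2$. A Hamming ball of radius $K/2$ contains at most $2^Kq^{K/2}$ vectors, so

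$$|V|\ge\frac{q^{K/2}}{2^KKq}=K^{K/6-o(K)}. \tag{10}$$

We use the constraint of Lemma 5.1. For $v\in V$, let $S_v$ consist of the items whose point $b$ satisfies $v_k-q<b^k\le v_k$ for all $k$. This set is feasible. It contains exactly one item for each $\xi$, so its size is $s:=q^5$.

*Separation.* Let $\eta:=4q^2/K+K/s$, which tends to zero as $K$ grows. We claim that every feasible set $F$ satisfies

$$|F\cap S_v|\le\eta s\qquad\text{for all but at most one }v\in V. \tag{11}$$

Take $y$ from Lemma 5.1(c). At most one $v\in V$ is within Hamming distance $K/4$ of $y$. Consider any other $v$, and let $J:=\{k\mid y_k<v_k\}$.

If $y_k\le v_k-q$ for some $k$, then no point of $S_v$ lies below $y$. Otherwise, $\sum_ky_k\le\sum_kv_k$ implies that $y$ exceeds $v$ in at most $(q-1)|J|$ coordinates. Hence, $q|J|>K/4$. The point of $S_v$ belonging to $\xi$ can lie below $y$ only if $\tau_k(\xi)\not\equiv v_k\pmod q$ for all $k\in J$. By pairwise independence and Chebyshev's inequality, this has probability at most $q/|J|\le4q^2/K$. Adding the $K$ exceptional items of Lemma 5.1(c) proves (11).

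Taking $F=S_v$ shows in particular that $|S_v\cap S_{v'}|\le\eta s$ for $v\ne v'$.

*Exposed elements.* Let $X_0$ consist of all sets that have no feasible subset of size at least $\alpha s$. Set $M:=\lceil2/\alpha\rceil$ and $t:=\lceil(M+2)/\delta\rceil$. For large $K$, we have

$$t+M^2\eta s+M\eta s+s/M<\alpha s. \tag{12}$$

Suppose that a query $(p,w,c)$ exposes $Mt$ distinct elements $v_j$, with sets $T_j\subseteq S_{v_j}$ satisfying (9). We combine these sets into a member of $X_0$ that is better than $Z$.

Let $P:=\min_jp(T_j)$, so that $Z<(1-\delta)P$. Let $H_j$ consist of the items of $T_j$ with $p_i>P/t$, and let $L_j:=T_j\setminus H_j$. All sets of at most $t$ items belong to $X_0$. Since $t$ items of $H_j$ would have a profit above $P$, we get $|H_j|<t$ and $p(H_j)\le Z<P$.

By the pigeonhole principle, $M$ of the values $p(H_j)$ lie in an interval of length $P/t$. We number the corresponding indices $1,\dots,M$ such that $w(H_1)$ is smallest. Then

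$$w(L_j)\le c-w(H_1),\qquad p(L_j)\ge P-p(H_1)-P/t\qquad(j=1,\dots,M).$$

Let $O$ be the set of items lying in at least two of $S_{v_1},\dots,S_{v_M}$. We have $|O|\le M^2\eta s$. Now maximize $p^\top x$ over $x\in[0,1]^{L_1\cup\dots\cup L_M}$ subject to

$$w^\top x\le c-w(H_1),\qquad\sum_{i\in L_j\setminus O}x_i\le s/M\quad(j=1,\dots,M).$$

The average of the incidence vectors of $L_1,\dots,L_M$ is feasible for this linear program. An optimal vertex has at most $M+1$ fractional entries. Rounding them down and adding $H_1$ gives a set $T$ with

$$w(T)\le c\qquad\text{and}\qquad p(T)\ge P-(M+2)P/t\ge(1-\delta)P>Z.$$

Let $F\subseteq T$ be feasible. It has at most $t+M^2\eta s$ items in $H_1\cup O$. By (11), it has at most $\eta s$ items in each set $L_j\setminus O$, with at most one exception. In the exceptional set, it has at most $s/M$ items. Thus, (12) gives $|F|<\alpha s$. So $T\in X_0$, which contradicts the definition of $Z$.

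Every query therefore exposes fewer than $Mt$ elements. As $Mt$ does not depend on $K$, Lemma 5.2 and (10) complete the proof. □

**Corollary 5.4.** *Fix $\delta\in(0,1)$ and $\alpha\in(0,1-\delta)$, and let $\kappa:\mathbb N\to\mathbb N$. The instances with $K\le\kappa(n)$ admit a reduction with ratio $\alpha$ and polynomially many queries if and only if $\kappa(n)=O(\log n/\log\log n)$.*

*Proof.* Sufficiency follows from Theorem 4.1. If the condition fails, then $K:=\min\{\kappa(n),\lfloor\log_3n\rfloor\}$ satisfies $K\log K/\log n\to\infty$ along a sequence of values of $n$. We extend the instance of Theorem 5.3 to $n$ items by adding items that belong to no member of $X$. The input length is polynomial in $n$, but $K^{K/7}$ is not. □

### 5.3. The Exponent of n

**Theorem 5.5.** *Fix $K\ge3$ and $\delta\in(0,1)$. Every reduction with ratio $\alpha>1-1/K$ needs $\Omega(n^{K-1})$ queries on $K$-band constraints. In particular, for fixed $\varepsilon<1/3$, the ratio $1-\varepsilon$ requires $\Omega(n^{1/\varepsilon-2})$ queries with $K=\lceil1/\varepsilon\rceil-1$ bands.*

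*Proof.* For a positive integer $U$, take the $n=K(2U+1)$ items $(j,a)$ with $j\in\{1,\dots,K\}$ and $a\in\{-U,\dots,U\}$. The point of $(j,a)$ has the entry $KU+a$ in coordinate $j$, the entry $KU-a$ in the cyclically next coordinate, and zeros elsewhere. We apply Lemma 5.1 with $A:=K^2U$.

For $v\in\{-U,\dots,U\}^K$, let $S_v:=\{(j,v_j)\mid j=1,\dots,K\}$. An assignment of $S_v$ to the bands that uses a zero entry has value at most $(K-1)(K+1)U<A$. There are exactly two other assignments, with values $A\pm\sum_jv_j$. Hence, $S_v$ is feasible if and only if $\sum_jv_j=0$. The set $V$ of these vectors has at least $(U/K)^{K-1}$ elements.

Let $X_0$ consist of all sets of fewer than $K$ items and all infeasible sets $S_v$. If a query exposes $v\in V$, then (9) holds with $T=S_v$. Every item of $S_v$ then has profit at most $Z$, and consequently $Z>0$. We assign to $v$ the label

$$\big(\lfloor p_{(j,v_j)}/(\delta Z)\rfloor\big)_{j=1,\dots,K}.$$

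Suppose that two exposed vectors $v\ne v'$ have the same label. Choose $j$ with $v_j\ne v'_j$, and assume by symmetry that $w_{(j,v'_j)}\le w_{(j,v_j)}$. Replacing $(j,v_j)$ by $(j,v'_j)$ in $S_v$ gives an infeasible set, which belongs to $X_0$. Its weight is at most $c$, and its profit exceeds $Z/(1-\delta)-\delta Z\ge Z$. This is a contradiction.

Thus, a query exposes at most $(1+1/\delta)^K$ vectors, and Lemma 5.2 applies. □

## 6. Hardness of the K-Band RKP

The previous bounds use a hidden family $X$. They do not exclude an algorithm tailored to the knapsack problem that handles many more bands. To limit such algorithms, we use the satisfiability hypothesis of Stearns and Hunt [20] in the following form.

**(SH)** There is no $\zeta>0$ for which 3SAT with $m$ clauses can be decided in time $2^{O(m^{1-\zeta})}$.

We refer to [16] for this hypothesis and its consequences for approximation. We do not assume the stronger exponential time hypothesis. Our reduction encodes partial assignments, as Manurangsi [15] does for the densest $k$-subgraph problem.

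**Theorem 6.1.** *Assume (SH) and fix $\gamma\in(0,1)$. No polynomial-time algorithm approximates the $K$-band RKP with $K\le(\log n)^{1+\gamma}$ within the ratio $2^{-(\log n)^{1-\gamma}}$. This holds even if all profits are $0$ or $1$, all $\Gamma_k$ equal $1$, and all other numbers are $O(K^2)$. Hence, it also holds for pseudo-polynomial algorithms.*

*Proof.* We use the quasilinear PCP theorem [12] together with the standard reduction to bounded occurrence [19]. They provide constants $\eta>0$ and $\Delta$ and a polynomial-time map with the following properties. A 3SAT formula with $m$ clauses is mapped to a 3SAT formula $\varphi$ with $\nu\le m(\log m)^{O(1)}$ variables, each occurring in at most $\Delta$ clauses. If the original formula is satisfiable, so is $\varphi$. Otherwise, every assignment falsifies at least $\eta\nu$ clauses of $\varphi$. We may assume that $\nu$ is large.

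Let $\zeta:=\gamma/4$ and $t:=\lceil\nu^{1-\zeta}\rceil$. We introduce $K:=2\nu$ bands, one for each literal. There is an item of profit $1$ for every assignment to $t$ variables that does not make all literals of a clause false. Its point is the incidence vector of its $t$ true literals. We add items with profit $0$ and point $0$ until $n=(2\nu)^t$, and apply Lemma 5.1 with $A:=\nu$. All numbers are $O(K^2)$. Since $(1-\zeta)(1+\gamma)>1$, we also have $K\le(\log n)^{1+\gamma}$.

If $\varphi$ is satisfiable, the restrictions of a satisfying assignment form a feasible set of profit $\binom\nu t$.

Now assume that every assignment falsifies at least $\eta\nu$ clauses. By Lemma 5.1(c), all but $2\nu$ of the profitable items of a feasible set use only literals from some set $Y$ with $|Y|\le\nu$. We enlarge $Y$ to exactly $\nu$ literals. If $a$ variables have both literals in $Y$, then exactly $a$ variables have none. We pair each variable of the first kind with a partner of the second kind. The remaining variables receive their values from $Y$.

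Map each literal of $Y$ to its variable, except that the negative literal of a variable of the first kind is mapped to its partner. This is a bijection from $Y$ to the variables. It maps the items within $Y$ injectively to $t$-sets of variables. Such a $t$-set contains none of the $a$ pairs. Nor does it contain all variables of a clause that involves only unpaired variables and is falsified by $Y$.

If $a<\eta\nu/(4\Delta)$, then at least $\eta\nu/2$ clauses are of this type, and at least $\eta\nu/(6\Delta)$ of them have pairwise disjoint variable sets. Otherwise, we use the pairs. In both cases, there are at least $\eta\nu/(6\Delta)$ disjoint sets of at most three variables, none of which is contained in one of our $t$-sets.

Choose each variable independently with probability $t/\nu$. The probability that none of these disjoint sets is chosen completely is at most $\exp(-\eta t^3/(6\Delta\nu^2))$. The probability that exactly $t$ variables are chosen is at least $1/(\nu+1)$. Since $\binom\nu t\ge2^t$, the optimal profit is therefore at most

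$$2\nu+(\nu+1)\exp\Big(-\frac{\eta t^3}{6\Delta\nu^2}\Big)\binom\nu t\le2^{-\Omega(\nu^{1-3\zeta})}\binom\nu t.$$

We have $(\log n)^{1-\gamma}\le\nu^{1-\gamma}=o(\nu^{1-3\zeta})$, so an algorithm with the stated ratio distinguishes the two cases. Including the construction, this takes time $n^{O(1)}=2^{O(m^{1-\zeta/2})}$, contradicting (SH). □

## 7. Conclusions

We have shown that the number of bands leaves the exponent of $n$ as soon as an arbitrarily small fixed fraction of the profit may be lost, while the solutions remain fully robust. As a consequence, $O(\log n/\log\log n)$ bands can be handled in polynomial time for the knapsack problem and for all downward-closed problems covered by Theorem 4.1. For reductions to approximate nominal solvers, this is exactly the limit, and the exponent $\Theta(1/\varepsilon)$ is optimal.

For the knapsack problem without side constraints, our bounds under (SH) leave open the range between $\log n/\log\log n$ and $(\log n)^{1+o(1)}$ bands. The query bounds of Section 5 do not cover adaptive reductions that rely on exact nominal solutions. Finally, our results are theoretical, and we have not optimized the constants. It would be interesting to combine the search tree of Lemma 3.3 with the bounding techniques of [11] and to evaluate the resulting algorithm in practice.
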